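\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cG}{\mathcal G}
\newcommand{\cA}{\mathcal A}
\newcommand{\cM}{\mathcal M}
\newcommand{\cF}{\mathcal F}
\newcommand{\T}{^{\intercal}}
\newcommand{\out}{{\rm out}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title{Fundamental limits of extensive-rank matrix estimation\\ through a general output channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A product of two matrices with i.i.d.\ entries, whose three dimensions are proportional, is observed entrywise through a channel that may be nonlinear and may quantize, erase or corrupt its input. We prove a variational formula for the mutual information, valid for all centered priors with finite variance. The channel and the two priors enter only through three explicit scalar functions, and the remaining term is the information of a purely Gaussian model. For Gaussian factors the limit is explicit for every channel. This gives the limits of matrix completion, one-bit estimation and robust PCA at extensive rank.
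\end{abstract}

\section{Introduction}

Matrix completion, robust PCA, dictionary learning and latent-position models of bipartite graphs are instances of one inference problem. Two matrices $U\in\R^{n\times k}$ and $V\in\R^{m\times k}$ have i.i.d.\ entries, and one observes
\begin{equation}\label{eq:problem}
Y_{ij}\sim P_\out(\,\cdot\mid S_{ij}),\qquad S=\frac1{\sqrt k}\,UV\T .
\end{equation}
How much does $Y$ reveal about $S$?

For fixed rank and a signal of size $n^{-1/2}$ per entry, the answer has two parts. Miolane \cite{Mio} computed the mutual information for additive Gaussian noise. Moreover, a smooth channel can be replaced by the Gaussian channel with the same Fisher information \cite{LKZ,KXZ}. Neither argument works when $k$ is proportional to $n$. The overlaps become matrices with order $n^2$ entries. Each observation also carries an amount of information of order one, so the channel cannot be linearized.

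Model \eqref{eq:problem} at extensive rank, with general priors and a general channel, was studied by Kabashima, Krzakala, M\'ezard, Sakata and Zdeborov\'a \cite{KKMSZ} with the replica method. Maillard et al.\ \cite{MKMZ} argued that their formula is only an approximation, and computed the first corrections. For Gaussian noise, Barbier and Macris \cite{BM} proposed another replica approach. Barbier et al.\ \cite{BCKO} gave evidence, in the symmetric case, for a transition between a denoising phase and a factorization phase.

Exact solutions are known for rotationally invariant signals observed in Gaussian noise \cite{GH,Tro,PM} or through dense random measurements \cite{XMZK}. Extensive-rank denoising under non-Gaussian noise is the subject of the recent preprints \cite{He,Den}. We know of no earlier rigorous formula for the mutual information of \eqref{eq:problem} with a general channel, even for Gaussian factors. An entrywise channel destroys rotational invariance, and so does a non-Gaussian prior.

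We prove such a formula (Theorem \ref{th:main}). Each of the three non-Gaussian ingredients of the model can be exchanged for a Gaussian one at an explicit scalar cost, and the mutual information is given by the cheapest exchange. This has three consequences.
\begin{itemize}
\item[--] For all priors, the information through a general channel is a scalar transform of the information curve of the Gaussian channel (Corollary \ref{cor:channel}). This replaces channel universality at extensive rank.
\item[--] Matrix completion reduces exactly to denoising of the full matrix (Corollary \ref{cor:completion}).
\item[--] For Gaussian factors the limit is explicit for every channel (Theorem \ref{th:gauss}), and it determines the minimum mean squared error whenever the optimizer is unique (Proposition \ref{prop:mmse}).
\end{itemize}
One point is left open. For non-Gaussian priors the formula involves a Gaussian model with side information. That model depends neither on the priors nor on the channel, but we do not evaluate it or prove that its normalized information converges. Theorem \ref{th:main} is therefore stated as an asymptotic identity.

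\section{Main results}

\subsection{Extensive-rank matrix estimation}

Let $m/n\to\alpha>0$ and $k/n\to\kappa>0$. The entries of $U$ and $V$ are independent, with laws $P_U$ and $P_V$ of mean $0$ and variance $1$. We consider channels of the form
\begin{equation}\label{eq:channel}
Y_{ij}=\big(\varphi(S_{ij},\xi_{ij})+Z_{ij},\ \varphi_0(S_{ij},\xi_{ij})\big),
\end{equation}
where $\xi_{ij}\in\R$ and $Z_{ij}\in\R^{d_0}$ are independent standard Gaussians and $\varphi_0$ takes finitely many values. We assume that $\varphi(\cdot,\xi)$ and $\varphi_0(\cdot,\xi)$ are continuous at $x$ for almost every $(x,\xi)$. We also assume that $|\varphi(x,\xi)|\le K|x|+\varphi_1(\xi)$ for a constant $K$ and a square integrable $\varphi_1$.

Since $\xi$ can encode any auxiliary randomness, \eqref{eq:channel} covers missing entries, outliers, logistic outputs, noisy magnitudes and noiseless quantization. We write
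\[
I_n=I(S;Y),\qquad I_n^{G}(\lambda)=I(S;\sqrt\lambda\,S+Z).
\]
Throughout, $|\cdot|$ is the Euclidean or Frobenius norm, $\|\cdot\|$ is the operator norm, and $K$ denotes constants independent of $n$.

\subsection{Effective scalar channels}

For a prior $P$, let
\[
\iota_P(\gamma)=I(X;\sqrt\gamma X+Z),\qquad X\sim P,\quad \gamma\ge0 .
\]
For the channel, let $X=\sqrt{1-\gamma}\,G_0+\sqrt\gamma\,G_1$ with $G_0,G_1$ independent standard Gaussians, and let $y$ be the output of \eqref{eq:channel} on the input $X$. As in the theory of generalized linear models \cite{BKMMZ}, set
\[
\iota_\out(\gamma)=I(X;y\mid G_0),\qquad \mathcal E(\gamma)=\E\big(X-\E[X\mid y,G_0]\big)^2,\qquad \gamma\in[0,1].
\]
To each function $\iota$ we associate the \emph{cost}
\begin{equation}\label{eq:cost}
c(r)=\sup_\gamma\Big\{\iota(\gamma)-\frac12\log(1+r\gamma)\Big\},\qquad r\ge0,
\end{equation}
where $\gamma$ ranges over the domain of $\iota$. This defines $c_U$, $c_V$ and $c_\out$.

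\subsection{The variational formula and its consequences}

Let $U_0,U_1,V_0,V_1$ be independent standard Gaussian matrices. For $u,v\in[0,1]$ define
\[
S_{u,v}=\frac1{\sqrt k}\big(\sqrt{1-u}\,U_0+\sqrt u\,U_1\big)\big(\sqrt{1-v}\,V_0+\sqrt v\,V_1\big)\T,
\]
\[
\cG_n(\lambda,u,v)=I\big(S_{u,v};\sqrt\lambda\,S_{u,v}+Z\ \big|\ U_0,V_0\big).
\]

\begin{theorem}\label{th:main}
For all priors and channels as above,
\begin{equation}\label{eq:main}
I_n=\inf_{\lambda\ge0,\ u,v\in[0,1]}\Big\{\cG_n(\lambda,u,v)+nm\,c_\out(\lambda)+nk\,c_U(u)+mk\,c_V(v)\Big\}+o(n^2).
\end{equation}
\end{theorem}

The proof occupies Sections \ref{sec:decor}--\ref{sec:proof}.

\begin{corollary}[Equivalent Gaussian channel]\label{cor:channel}
For all priors and channels as above,
\[
I_n=\inf_{\lambda\ge0}\big\{I_n^G(\lambda)+nm\,c_\out(\lambda)\big\}+o(n^2).
\]
\end{corollary}
\begin{proof}
The channel $\varphi(x)=\sqrt\lambda x$ has cost $c(\lambda')=\frac12\log_+\frac{1+\lambda}{1+\lambda'}$. By the I-MMSE relation, $\cG_n(\lambda,u,v)\le\cG_n(\lambda',u,v)+nm\,c(\lambda')$. Theorem \ref{th:main} thus gives
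\[
I^G_n(\lambda)=\inf_{u,v}\{\cG_n(\lambda,u,v)+nk\,c_U(u)+mk\,c_V(v)\}+o(n^2),
\]
uniformly for bounded $\lambda$ by equicontinuity. Bounded $\lambda$ suffice, because $c_\out(\lambda)\to0$ as $\lambda\to\infty$ while $I_n^G$ and $\cG_n$ are non-decreasing in $\lambda$.
\end{proof}

\begin{corollary}[Matrix completion]\label{cor:completion}
Suppose that each entry of $\sqrt{\lambda_0}\,S+Z$ is revealed independently with probability $p\in(0,1)$. Then, for all priors,
\[
\frac{I_n}{nm}=\min_{0<z\le p}\Big\{\frac{I^G_n(z\lambda_0)}{nm}+\frac p2\log\frac pz+\frac{1-p}2\log\frac{1-p}{1-z}\Big\}+o(1).
\]
\end{corollary}
\begin{proof}
Here $\iota_\out(\gamma)=\frac p2\log(1+\lambda_0\gamma)$. The cost of $\lambda=z\lambda_0$ is zero for $z\ge p$. For $z<p$, the supremum \eqref{eq:cost} over all $\gamma\ge0$ is attained at $\gamma=\frac{p-z}{(1-p)z\lambda_0}$ and has the stated value. Where this $\gamma$ exceeds $1$ we have $c_\out'(\lambda)=-\frac1{2(1+\lambda)}$. There $I_n^G+nm\,c_\out$ is non-increasing, so the constraint $\gamma\le1$ does not change the minimum.
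\end{proof}

A binary divergence appears in the same way in the Gaussian erasure channel \cite{TVCS}.

\subsection{Gaussian factors and the minimum mean squared error}

Assume, by transposition, that $\alpha\ge1$. Let $\mu_\lambda$ be the limiting spectral measure of $\frac1m(\sqrt\lambda S+Z)(\sqrt\lambda S+Z)\T$, which is given by rectangular free convolution \cite{BG}. Put
\[
\chi(\mu)=\frac1{2\alpha}\iint\log|x-x'|\,d\mu(x)d\mu(x')+\frac{\alpha-1}{2\alpha}\int\log x\,d\mu(x),
\qquad g(\lambda)=\chi(\mu_\lambda)-\chi(\mu_0).
\]

\begin{theorem}\label{th:gauss}
If $P_U=P_V=\cN(0,1)$, then for every channel \eqref{eq:channel}
\begin{equation}\label{eq:limit}
\frac{I_n}{nm}\xrightarrow[n\to\infty]{}\ \inf_{\lambda\ge0}\ \max_{\gamma\in[0,1]}\Big\{g(\lambda)+\iota_\out(\gamma)-\frac12\log(1+\lambda\gamma)\Big\}.
\end{equation}
\end{theorem}

For example, when $Y_{ij}={\rm sign}(S_{ij})$, formula \eqref{eq:limit} is the entropy per pair of a bipartite random geometric graph in dimension $\kappa n$.

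Following \cite{MKMZ}, we break symmetries by vanishing side information. Let ${\rm MMSE}_n(t)=\frac1{nm}\E|S-\E[S\mid Y,\sqrt t S+Z']|^2$, with $Z'$ an independent standard Gaussian matrix.

\begin{proposition}[Limit of the MMSE]\label{prop:mmse}
Let the factors be Gaussian. Suppose that every minimizing sequence in \eqref{eq:limit} converges to $\lambda^\star$, and that the maximizer $\gamma^\star$ at $\lambda^\star$ is unique. Then
\[
\lim_{t\downarrow0}\limsup_{n\to\infty}\big|{\rm MMSE}_n(t)-\mathcal E(\gamma^\star)\big|=0 .
\]
The same holds for general priors along any subsequence on which $I_n^G/(nm)$ converges, with that limit in place of $g$.
\end{proposition}
\begin{proof}
The augmented channel has the form \eqref{eq:channel}, with scalar information $\iota_\out(\gamma)+\frac t2\mathcal E(\gamma)+O(t^2)$ uniformly in $\gamma$. As $t\to0$ the near-optimal pairs tend to $(\lambda^\star,\gamma^\star)$, and $\mathcal E$ is continuous. The limiting information therefore has right derivative $\frac12\mathcal E(\gamma^\star)$ at $t=0$. Concavity in $t$ and the I-MMSE relation give the claim.
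\end{proof}

\section{Proof technique}

We replace the columns of the model one at a time by columns with Gaussian coefficients and a Gaussian channel. Matching each non-Gaussian factor with a Gaussian one is the idea of the expectation consistent approximation \cite{OW}. Three steps make it exact here.
\begin{itemize}
\item[--] After a small perturbation, the posterior mean of $U$ is insensitive to any $o(n^2)$ nats of additional information. This is a form of the pinning method \cite{Mon,Mio}. With Stein's method, it shows that a new column is a generalized linear model whose design is that posterior mean.
\item[--] This design is neither explicit nor rotationally invariant on both sides. It is, however, close to a low-degree polynomial of the underlying randomness. A decorrelation principle shows that this suffices for its cavity fields to be Gaussian.
\item[--] Replacing the coordinates of one column in turn then gives a scalar Hamilton--Jacobi equation. Such equations, and the use of contact points to obtain concentration, come from \cite{Mou,CMX}.
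\end{itemize}
The resulting single-column formula has the form predicted for rotationally invariant designs in \cite{TUK,Kab}. See \cite{LFSW} for a proof of that prediction in the linear case at low signal-to-noise ratio.

All asymptotic statements below are proved along arbitrary sequences of parameters, and hence hold uniformly. Facts about Gaussian channels are collected in Appendix \ref{app}.

\section{A decorrelation principle}\label{sec:decor}

Let $s$ be a $K$-Lipschitz function of a standard Gaussian vector. Let $0\preceq N_0\preceq KI$, let $\theta$ be uniform on $[0,1]$, and put $N=N_0+\theta I$. We observe $\theta$ and $b=Ns+N^{1/2}z$, with $z$ standard Gaussian. All of these objects may depend on $n$.

Let $\hat s$ and $C$ be the posterior mean and covariance of $s$, and put $B=C-\E[C\mid\theta]$. By \eqref{eq:immse} and the Gaussian Poincar\'e inequality,
\begin{equation}\label{eq:C2}
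\E B^2\preceq\E C^2\preceq{\rm Cov}(s)\preceq K^2I .
\end{equation}

\begin{theorem}\label{th:decor}
Let $\Xi$ be a matrix whose entries are polynomials of bounded degree in a Gaussian vector $\omega$ independent of $(s,z,\theta)$. If $\E|\Xi|^2\le K$ and $\|\E\,\Xi\Xi\T\|\to0$, then $\E|\Xi\T B\,\Xi|^2\to0$.
\end{theorem}

\begin{proof}
We first show that for deterministic matrices with $|\Psi|,|\Psi'|\le K$ and $\|\Psi\|,\|\Psi'\|\to0$,
\begin{equation}\label{eq:det}
\E\langle\Psi,B\Psi'\rangle^2\to0 .
\end{equation}
By polarization we may take $\Psi'=\Psi$. Let $e=s-\hat s$ and $X=|\Psi\T e|^2$, so that $\E[X\mid b,\theta]=\langle\Psi,C\Psi\rangle$. Since $\nabla_b\hat s=C$, the gradient of $X$ in the underlying Gaussian variables satisfies
\[
|\nabla X|\le K\big(|\Psi\Psi\T e|+|C\Psi\Psi\T e|\big).
\]
The first term has mean $O(\|\Psi\|)$. For the second,
\[
\E\big[|C\Psi\Psi\T e|^2\mid b,\theta\big]\le|C\Psi|^2\,\|\Psi\T C\Psi\|\le|C\Psi|^3\,\|\Psi\| .
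\]
So $\E|\nabla X|\to0$ by \eqref{eq:C2}. The Gaussian $L^1$ Poincar\'e inequality gives $\E|X-\E[X\mid\theta]|\to0$. All moments of $X$ are bounded, and \eqref{eq:det} follows.

Now let $\zeta=\Xi G$, where $G$ is an independent standard Gaussian vector that we append to $\omega$. For symmetric $F$ we have $\E(G\T FG)^2\ge2|F|^2$. It thus suffices to prove $\E p^2\to0$ for the polynomial $p(\omega)=\langle\zeta,B\zeta\rangle$.

By Parseval's identity, $\E_\omega p^2=\sum_r|\E_\omega\nabla^rp|^2/r!$. By Leibniz's rule this is at most a constant times a bounded number of sums
\begin{equation}\label{eq:sum}
\sum_{i,i'}\langle\Psi_i,B\Psi'_{i'}\rangle^2 .
\end{equation}
Here $(\Psi_i)$ and $(\Psi'_{i'})$ list the partial derivatives of $\zeta$ of two given orders, each written as its matrix of Hermite coefficients. As the degree is bounded, $\sum_i\Psi_i\Psi_i\T\preceq K\,\E\zeta\zeta\T=K\,\E\,\Xi\Xi\T$, and likewise for $\Psi'$.

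An orthogonal change of the index $i$ or $i'$ preserves these bounds and the sum \eqref{eq:sum}. We may therefore assume that each family is orthogonal. By Bessel's inequality and \eqref{eq:C2}, the terms with $|\Psi'_{i'}|\le\epsilon$ have total mean at most $\epsilon^2\sum_i\E|B\Psi_i|^2\le K\epsilon^2$. The same holds for the terms with $|\Psi_i|\le\epsilon$. At most $K\epsilon^{-4}$ terms remain, and each tends to $0$ by \eqref{eq:det}.
\end{proof}

\section{A single column}\label{sec:column}

Call a prior \emph{regular} if it is centered, has variance $1$, and is the image of $\cN(0,1)$ under a bounded, strictly increasing Lipschitz map. In this section $P$ is regular, $\varphi$ is Lipschitz and $\varphi_0$ is absent. Put $\lambda_*=2\,{\rm Lip}(\varphi)^2+1$.

\subsection{Robust designs}

Let $\omega$ be a standard Gaussian vector of dimension $O(n^2)$. A \emph{design} is a matrix
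\[
R(\omega)=\begin{pmatrix}I_k&M\T\\ M&R_1\end{pmatrix}\in\R^{(k+n)\times(k+n)},\qquad K^{-1}I\preceq R\preceq KI .
\]
Given $\omega$, draw $x\in\R^k$ with independent coordinates, and then $h\sim\cN(Mx,R_1-MM\T)$. The coordinates of $w=(x,h)$ are called \emph{sites}. Those of $x$ are \emph{inputs} and those of $h$ are \emph{outputs}. Let $\nu_a$ be the prior of the site $a$ if it is an input, and Lebesgue measure otherwise. The law of $w$ is proportional to
\[
e^{-w\T Qw/2}\prod_a\nu_a(dw_a),\qquad Q=R^{-1}-{\rm diag}(I_k,0).
\]
We use three hypotheses. In the second, $\mathcal C$ is either the set of inputs or the set of outputs.
\begin{itemize}
\item[(H1)] \emph{Robustness.} For any couplings of standard Gaussian vectors with $\E|\omega-\omega'|^2=o(n^2)$, we have $\E|R(\omega)-R(\omega')|^2=o(n)$.
\item[(H2)] \emph{Exchangeability of $\mathcal C$.} Each $a\in\mathcal C$ has a block $\omega_a$ of coordinates of $\omega$, and each coordinate lies in at most two blocks. Permutations of $\mathcal C$ act on the coordinates, permuting the blocks and the rows and columns of $R$ accordingly. A transposition $(a\,a')$ moves only coordinates in $\omega_a\cup\omega_{a'}$.
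\item[(H3)] For an output $a$, we have $\max_l|M_{al}|\to0$ and $R_{aa}\to\rho$ in $L^1$, for a constant $\rho$.
\end{itemize}
Let $J(P,\varphi)=I(h;y\mid\omega)$, where $x\sim P^{\otimes k}$ and $y_i=\varphi(h_i,\xi_i)+Z_i$. Write $J(P,\lambda)$ when $y=\sqrt\lambda h+Z$. In this section $\iota_\out$ and $c_\out$ are computed with $X=\sqrt{\rho-\gamma}\,G_0+\sqrt\gamma\,G_1$ and $\gamma\in[0,\rho]$. We write $c_P^\Gamma$ for the cost \eqref{eq:cost} with $\gamma$ restricted to $[0,\Gamma]$.

\begin{proposition}\label{prop:column}
Assume \textup{(H1)}.
\begin{itemize}
\item[(i)] If the outputs are exchangeable and \textup{(H3)} holds, then
\[
J(P,\varphi)=\min_{0\le\lambda\le\lambda_*}\{J(P,\lambda)+n\,c_\out(\lambda)\}+o(n).
\]
\item[(ii)] If the inputs are exchangeable and $\Gamma\ge(\lambda_*+2)(1+\sup\|M\|^2)$, then for $\lambda\le\lambda_*$
\[
J(P,\lambda)=\min_{0\le v\le1}\{J(\cN(0,v),\lambda)+k\,c^\Gamma_P(v)\}+o(n).
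\]
\end{itemize}
\end{proposition}

We prove both parts together. First replace $R$ by its Ornstein--Uhlenbeck smoothing $\E_{\omega''}R(e^{-\eta}\omega+\sqrt{1-e^{-2\eta}}\,\omega'')$. This is again a design and satisfies the same hypotheses. By (H1) and Lemma \ref{lem:cont}, the change in $J/n$ vanishes as $n\to\infty$ and then $\eta\to0$. From now on $R$ is smoothed, and constants may depend on $\eta$.

Let $\mathcal C$ be the outputs in case (i) and the inputs in case (ii), and put $\ell=|\mathcal C|$. In the $j$-th \emph{hybrid model}, the first $j$ sites of $\mathcal C$ are unchanged and the others are Gaussian with parameter $r\in[0,r_*]$. A Gaussian output is observed as $\sqrt r\,h_a+Z_a$, and $r_*=\lambda_*$. A Gaussian input has prior $\cN(0,r)$, and $r_*=1$.

Let $s$ consist of $w$ and of the variables $\varphi(h_i,\xi_i)$ at the non-Gaussian outputs. Given $\omega$, the vector $s$ is a Lipschitz function of Gaussians. The observations form a Gaussian channel on $s$ with a diagonal signal-to-noise matrix $N_0$. We perturb this matrix to $N=N_0+\theta I$, with $\theta$ uniform on $[0,1]$. Let $\Phi_j(r,\theta)$ be the information between $w$ and the observations, conditionally on $\omega$.

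For the site $a=j+1$ and fixed $(\omega,\theta)$, define $e_*$ and $e(r')$ as follows.
\begin{itemize}
\item[--] In case (i), they are the information about $h_a$ added by observing this output through the original channel, respectively the Gaussian channel with parameter $r'$. We condition on all other observations, including the perturbation at $h_a$.
\item[--] In case (ii), they are the information between $x_a$ and all observations when $x_a\sim P$, respectively $x_a\sim\cN(0,r')$.
\end{itemize}
In case (ii), the entropy of the observations given $x_a$ does not depend on the law of $x_a$. Hence in both cases
\begin{equation}\label{eq:incr}
\Phi_{j+1}-\Phi_j=\E_\omega[e_*-e(r)],\qquad \partial_r\Phi_j=(\ell-j)\,\E_\omega\, e'(r).
\end{equation}
The functions $e$ and $\Phi_j$ are concave in their Gaussian parameter. Let $\iota$ be $\iota_P$ on $[0,\Gamma]$ in case (ii), and $\iota_\out$ for the channel $\sqrt{1+\theta}\,\varphi$ in case (i). Let $c$ be its cost.

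\subsection{Gaussian cavity fields}

\begin{lemma}\label{lem:site}
There is $\gamma=\gamma(\omega,\theta)$ in the domain of $\iota$ such that, in probability,
\[
|e_*-\iota(\gamma)|+\sup_{r'\le2r_*}\big|e(r')-\tfrac12\log(1+r'\gamma)\big|\to0 .
\]
\end{lemma}

\begin{proof}
In case (i), we work in the model where $h_a$ is observed only through the perturbation. Let $\E_a$ integrate out the block $\omega_a$. Let $\mathbf 1_a$ be the basis vector at $a$, and put $\Pi=I-\mathbf 1_a\mathbf 1_a\T$. The \emph{cavity model} has the design
\[
R^0=\Pi\,\E_a[R]\,\Pi+\mathbf 1_a\mathbf 1_a\T .
\]
It does not depend on $\omega_a$, and in it the site $a$ is independent of the others. Put $\delta=R-R^0$ and $D=R^{-1}-(R^0)^{-1}$.

\emph{Step 1: the perturbation $\delta$ has no preferred direction.} The Hermite components of the smoothed design decay exponentially with the degree, and a monomial of degree $d$ involves at most $2d$ blocks. Moreover $|R|^2\le Kn$ and $|R\mathbf 1_a|\le K$ before smoothing. Summing over blocks and using (H2), we get for $a'\ne a$ in $\mathcal C$
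\begin{equation}\label{eq:infl}
\E|(1-\E_a)R|^2\le K,\qquad \E|(1-\E_a)(1-\E_{a'})R|^2+\E|(1-\E_{a'})R\mathbf 1_a|^2\le K/n .
\end{equation}
In the same way, the part of $(1-\E_a)R$ of degree above $d$ has mean square at most $K/d$. In particular $\E|\delta|^2\le K$. Note that
\[
\Pi\delta=\Pi(1-\E_a)R+\Pi\,\E_a[R]\mathbf 1_a\mathbf 1_a\T .
\]

Choose $\cA\subset\mathcal C$ containing $a$, of size $\lfloor\sqrt n\rfloor$, and let $\Pi'$ be the projection that removes the sites of $\cA$. Set
\[
\Xi=\Pi'\,\E_{\cA\setminus a}[\Pi\delta]=\Pi'X_a+\Pi'\,\E_\cA[R]\mathbf 1_a\mathbf 1_a\T,\qquad X_a=\E_{\cA\setminus a}R-\E_\cA R .
\]
By (H2), each row of $\Pi\delta$ indexed by $\mathcal C$ has mean square at most $K/n$. With \eqref{eq:infl}, this gives $\E|\Pi\delta-\Xi|^2\le Kn^{-1/2}$.

The $X_{a'}$, $a'\in\cA$, are projections of $R$ on mutually orthogonal subspaces under $\E_\cA$. Hence
\[
\sum_{a'\in\cA}\E_\cA X_{a'}^2\preceq\E_\cA R^2\preceq KI,\qquad
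\sum_{a'\in\cA}\E_\cA[R]\mathbf 1_{a'}\mathbf 1_{a'}\T\E_\cA[R]\preceq KI .
\]
After compression by $\Pi'$, all the terms of each sum are equal, by (H2). Therefore $\|\E_a\Xi\Xi\T\|\le Kn^{-1/2}$. Truncating the Hermite expansion of $\Xi$ in $\omega_a$ at degree $d$ preserves this bound, and changes $\Xi$ by at most $K/d$ in mean square.

Apply Theorem \ref{th:decor} to the cavity model and to the truncation of $(R^0)^{-1}\Xi$, conditionally on the coordinates outside $\omega_a$. Matrices are extended by zero to the remaining coordinates of $s$. The approximation errors are controlled by \eqref{eq:C2} and the inequality $|X\T BX-X'^{\intercal}BX'|\le|X-X'|(|BX|+|BX'|)$. Since $\Pi D=-(R^0)^{-1}\Pi\delta\,R^{-1}$, letting $n\to\infty$ and then $d\to\infty$ gives
\begin{equation}\label{eq:flat}
\E\big[\,|(\Pi D)\T B\,\Pi D|\ \big|\ \omega,\theta\big]\to0\quad\text{in probability}.
\end{equation}

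\emph{Step 2: a modified model.} Fix a small $\epsilon>0$. Let $D_\epsilon$ be the part of $D$ with eigenvalues in $[-\epsilon,\epsilon]$, and put $F=\Pi D_\epsilon\Pi$ and $L=D-F$. The \emph{modified model} has the design $R$ and the signal-to-noise matrix $N-F$. We first prove the lemma for this model, on the event $\theta\ge2\epsilon$. It suffices to consider a deterministic sequence $(\omega,\theta)$ along which $|\delta|$ is bounded and the limits in \eqref{eq:flat}, and in (H3) for case (i), hold. We extract subsequences freely.

The form $w\T Lw$ is a quadratic form with bounded coefficients in $w_a$ and $X=\Theta\T w$. Here $\Theta$ has boundedly many columns: the vector $\Pi D_\epsilon\mathbf 1_a$, and the images under $\Pi$ of the remaining eigenvectors of $D$. Each column equals $\Pi Dq$ for some $|q|\le1/\epsilon$. By \eqref{eq:flat} and boundedness of moments, $\Theta\T C\Theta$ converges in $L^2$ to a constant matrix $\Sigma$ in the cavity model.

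Since $N\succeq2\epsilon I$, the law of $b+\Theta t$ has bounded $\chi^2$-divergence from that of $b$, for bounded $t$. Thus $\Theta\T C(b+\Theta t)\Theta\to\Sigma$ in $L^1$, locally uniformly in $t$. This matrix is the Hessian at $t$ of the log-Laplace transform of the posterior of $X$. So the cavity posterior of $X$ is asymptotically Gaussian, with covariance $\Sigma$ and a tight mean.

In the modified model, the law of $b$ has Kullback--Leibler divergence at most $K_\epsilon(|\delta|^2+|F|^2)$ from its law in the cavity model. This follows by comparing the Gaussian laws of $h$ given $x$, and of $b$ given $s$. Events of vanishing probability in the cavity model therefore have vanishing probability in the modified one. For the same value of $b$, the modified posterior is proportional to $e^{-w\T Lw/2}$ times the cavity posterior.

Both posteriors of $(X,w_a)$ are tight, so this relation passes to their joint limits in law. Integrating out the Gaussian vector $X$, we find that the limiting posterior of $w_a$ is
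\begin{equation}\label{eq:marg}
\mathcal Z(\beta)^{-1}\,e^{\beta w_a-\tau w_a^2/2}\,\nu_a(dw_a).
\end{equation}
Here $\beta$ is random. The number $\tau$ is determined by the limits of $\Sigma$, $L$ and $\theta$. In case (ii) it does not depend on the prior at $a$.

\emph{Step 3: identification of the limit.} The average of \eqref{eq:marg} is the limiting law of $w_a$.

In case (i) that law is $\cN(0,\rho)$, by (H3). The posterior is Gaussian with variance $\gamma=1/\tau$. Characteristic functions show that $\gamma\le\rho$ and that its mean is $\cN(0,\rho-\gamma)$. The informations converge by Lemma \ref{lem:cont}.

In case (ii), $\E[e^{\beta x}/\mathcal Z(\beta)]=e^{\tau x^2/2}$ for all $x$ in an interval. Hence $\tau\ge0$, and by uniqueness of Laplace transforms $\beta$ has density $\mathcal Z$ with respect to $\cN(0,\tau)$. So \eqref{eq:marg} is distributed as the posterior of the scalar Gaussian channel with $\gamma=\tau$. To pass to informations, let $x'=\sqrt t\,x_a+Z$ and write $I(x_a;b)=I(x';b)+I(x_a;b\mid x')$. The first term converges by Lemma \ref{lem:cont}. The second is at most $\Gamma/(2t)$, because $b$ can be simulated from a scalar channel on $x_a$ with signal-to-noise ratio $\Gamma$. Let $t\to\infty$. The same simulation gives $\gamma\le\Gamma$.

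\emph{Step 4: removing the modification.} We have $N-\epsilon I\preceq N-F\preceq N+\epsilon I$. The quantities $e_*$ and $e(r')$ are bounded and monotone in the signal-to-noise matrix. In case (i), $e_*$ also depends on $\theta$ through its own channel, in a Lipschitz way. So their values in the two models differ by at most $K\epsilon$ on average over $\theta\ge2\epsilon$. Since $e$ is Lipschitz, finitely many $r'$ suffice. Let $\epsilon\to0$.
\end{proof}

\begin{lemma}\label{lem:homog}
If $r>0$ is fixed and $j/\ell$ is bounded away from $1$, then $\gamma$ can be chosen independent of $\omega$.
\end{lemma}
\begin{proof}
Let $i(R,N)$ and $\cM(R,N)$ be the mutual information and the MMSE matrix of $s$, for a given design. Then $e'(r)=\cM_{aa}/2$ in case (i), and $e'(r)=(r-\cM_{aa})/(2r^2)$ in case (ii). By Lemma \ref{lem:site} and concavity, $e'(r)-\frac{\gamma}{2(1+r\gamma)}\to0$. It thus suffices to show that $\cM_{aa}$ concentrates in $\omega$.

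Fix $\theta$. Let $\Lambda$ be the diagonal projection on the Gaussian sites $a'\in\mathcal C$ where $\cM_{a'a'}$ exceeds its mean. It has entropy $O(n)$. Talagrand's transport inequality \cite{Tal}, applied conditionally on $\Lambda$, gives a standard Gaussian $\omega'$ independent of $\Lambda$ with $\E|\omega-\omega'|^2=O(n)$. For every design and every $t>0$,
\[
\Tr\Lambda\cM(R,N+tI)\le\frac2t\big[i(R,N+t\Lambda)-i(R,N)\big]\le\Tr\Lambda\cM(R,N).
\]
By (H1) and Lemma \ref{lem:cont}, the mean of the middle term changes by $o(n)$ when $\omega$ is replaced by $\omega'$ in $R$. Use the left inequality at $\omega$ and the right one at $\omega'$. This gives
\[
(\ell-j)\,\E(\cM_{aa}-\E\cM_{aa})_+\le\E\Tr\big[\cM(R,N)-\cM(R,N+tI)\big]+o(n).
\]
The trace term has integral at most $Ktn$ over $\theta$. Let $t\to0$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:column}}

The functions $(t,r,\theta)\mapsto\Phi_{t\ell}(r,\theta)/\ell$, interpolated linearly in $t$, are uniformly Lipschitz. Let $f$ be a subsequential limit. By concavity, their $r$-derivatives converge almost everywhere. Equation \eqref{eq:incr} and Lemmas \ref{lem:site} and \ref{lem:homog} then give, almost everywhere,
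\begin{equation}\label{eq:HJ}
\partial_rf=\frac{(1-t)\,\gamma}{2(1+r\gamma)},\qquad \partial_tf=\iota(\gamma)-\frac12\log(1+r\gamma),
\end{equation}
with $\gamma=\gamma(t,r,\theta)$ in the domain of $\iota$. Fix $\theta$ such that \eqref{eq:HJ} holds for almost every $(t,r)$. We claim that the Lipschitz function
\[
\psi(t)=\min_{0\le r\le r_*}\{f(t,r)+(1-t)c(r)\}
\]
is constant.

Let $r_0$ be a minimizer at $t_0\in(0,1)$. By Lemma \ref{lem:unimodal}, the maximizers in \eqref{eq:cost} at $r_0$ form an interval $[\gamma_-,\gamma_+]$. Put $p(\gamma)=\frac{\gamma}{2(1+r_0\gamma)}$. The right and left derivatives of $c$ at $r_0$ are $-p(\gamma_-)$ and $-p(\gamma_+)$. Minimality gives, at $(t_0,r_0)$,
\[
\partial_r^+f\ge(1-t_0)p(\gamma_-)\ \text{ if }r_0<r_*,\qquad
\partial_r^-f\le(1-t_0)p(\gamma_+)\ \text{ if }r_0>0 .
\]
If $r_0=0$, then $\gamma_+$ is the right end of the domain, since $\iota$ is non-decreasing. If $r_0=r_*$, then $\gamma_-=0$. Indeed $\iota(\gamma)\le\frac12\log(1+\gamma)$ in case (ii), while in case (i) we combine $\iota(\gamma)\le{\rm Lip}(\varphi)^2\gamma$ with Lemma \ref{lem:unimodal}.

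Since $f$ is continuous and concave in $r$, every limit point of $\gamma(t,r)$ as $(t,r)\to(t_0,r_0)$ lies in $[\gamma_-,\gamma_+]$. By \eqref{eq:HJ}, $\partial_tf\to c(r_0)$ there. Hence
\[
\psi(t)\le f(t,r_0)+(1-t)c(r_0)=\psi(t_0)+o(|t-t_0|)
\]
on both sides of $t_0$. So $\psi'=0$ wherever it exists, and $\psi(1)=\psi(0)$. Letting $\theta\to0$ proves the proposition.\qed

\section{Proof of Theorem \ref{th:main}}\label{sec:proof}

Until the last step the priors are regular, $\varphi$ is Lipschitz and $\varphi_0$ is absent. Fix $\sigma>0$. Let $A$ be $U/\sqrt k$ with its singular values clipped at a large constant $K_0=K_0(\alpha,\kappa)$. Clipping occurs with exponentially small probability. Fix $\Gamma\ge(\lambda_*+2)(1+K_0^2)$.

\subsection{Adding a small perturbation}

For $1\le j\le m$ let $h_j=Ax_j+\sigma z_j$, with $z_j$ standard Gaussian. Each column is of one of two kinds.
\begin{itemize}
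\item[--] \emph{Original}: $x_j\sim P_V^{\otimes k}$, and we observe $y_j=\varphi(h_j,\xi_j)+Z_j$ entrywise.
\item[--] \emph{Gaussian of type $(\lambda,v)\in[0,\lambda_*]\times[0,1]$}: $x_j=\sqrt{1-v}\,x_j^0+\sqrt v\,x_j^1$ with $x^0_j,x^1_j$ standard Gaussian, and we observe $x_j^0$ and $y_j=\sqrt\lambda\,h_j+Z_j$. Its \emph{price} is $n\,c_\out(\lambda)+k\,c_V^\Gamma(v)$, computed with $\rho=1+\sigma^2$.
\end{itemize}
We allow side information $W=\sqrt{\nu k}\,A+Z''$ with fixed $\nu\ge0$, which is needed only in Section \ref{sec:final}. We also observe $Y'=\sqrt{\theta n}\,\bar A+Z'$, where $\bar A=(A,AA\T)$. Put
\[
\cF=I(A,h\,;\,y,Y'\mid x^0,W).
\]
This is concave in $\theta$, with $0\le\partial_\theta\cF\le Kn^2$. Fix a small $\eta>0$ and define
\begin{equation}\label{eq:Gj}
\cF_j=\min\Big\{\cF+\sum\text{prices}+n^2(\theta-\eta)^2/\eta^2\Big\}.
\end{equation}
Here $j$ columns are original, and the minimum is over $\theta\ge0$ and the types of the other $m-j$ columns. A minimizer has $\theta\in[\eta/2,\eta]$.

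Take a minimizer, delete any one column, and let $\cY$ denote all remaining observations.

\begin{lemma}[Stability]\label{lem:stable}
Fix a small $\delta>0$. If a random variable $T$ satisfies $I(A;T\mid\cY)\le\delta n^2$, then
\[
\E\big|\E[\bar A\mid\cY,T]-\E[\bar A\mid\cY]\big|^2\le K_\eta\sqrt\delta\,n+o(n).
\]
\end{lemma}
\begin{proof}
Let $\cF^-$ be the information without the deleted column, so that $|\cF-\cF^-|\le Kn$ for all $\theta$. By minimality, for $t\le\eta/2$,
\[
2\cF^-(\theta)-\cF^-(\theta+t)-\cF^-(\theta-t)\le2n^2t^2/\eta^2+Kn .
\]
Let $\mathsf m$ and $\mathsf m_T$ be the MMSE of $\bar A$ given $\cY$ and given $(\cY,T)$. Concavity gives $\cF^-(\theta)-\cF^-(\theta-t)\ge tn\,\mathsf m/2$. Conditioning on $T$ and using the chain rule gives $\cF^-(\theta+t)-\cF^-(\theta)\le\delta n^2+tn\,\mathsf m_T/2$. The quantity to be bounded is $\mathsf m-\mathsf m_T$, and it remains to take $t=\sqrt\delta$.
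\end{proof}

\subsection{The cavity design}

Let $M=\E[A\mid\cY]$, $\Delta=A-M$ and $\Sigma=\E[\Delta\Delta\T\mid\cY]$. Together with $R_1=\E[AA\T\mid\cY]+\sigma^2I$, the matrix $M$ defines a design $R(\omega)$. Here $\omega$ collects the standard Gaussians that generate the entries of all factors and noises.

\begin{lemma}\label{lem:robust}
This design satisfies \textup{(H1)}, \textup{(H3)} with $\rho=1+\sigma^2$, and \textup{(H2)} for both inputs and outputs.
\end{lemma}
\begin{proof}
For (H2), the block of a site consists of all variables carrying its index. (H3) holds because the entries of $U$ are bounded and have variance $1$.

For (H1), let $\omega'$ generate $(A',\cY')$. Clipping is Lipschitz in Frobenius norm, and the matrix of the $x_j$ has operator norm $O(\sqrt n)$ with Gaussian tails. Thus $\E|\bar A-\bar A'|^2=o(n)$ and $\E|\cY-\cY'|^2=o(n^2)$.

Given $A=a$, the log-likelihood of a column has the form $\log\E\, e^{-|y-F|^2/2}$, for a random vector $F$. By Jensen's inequality, its gradient in $y$ has squared norm at most $\E|y-F|^2$. Its gradient in $x_j^0$ is at most $K$ times as large. The contributions of $W$ and $Y'$ are Gaussian. The total log-likelihoods at $\cY$ and $\cY'$ therefore differ by at most
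\[
K(n+|\cY|+|\cY'|)\,|\cY-\cY'|,
\]
uniformly over $\|a\|\le K_0$. So the two posteriors of $A$ have mean divergence $o(n^2)$.

Let $T$ be an independent sample from the posterior at $\cY'$. Then $I(A;T\mid\cY)=o(n^2)$. Write $\bar M$ and $\bar M'$ for the two posterior means of $\bar A$. By Lemma \ref{lem:stable},
\[
\E\langle\bar A-\bar M,\bar M'\rangle=\E\langle\bar A-\bar M,(T,TT\T)\rangle=o(n).
\]
Also $\E\langle\bar A,\bar M'\rangle=\E\langle\bar A',\bar M'\rangle+o(n)=\E|\bar M'|^2+o(n)$, and $\E|\bar M'|^2=\E|\bar M|^2$. Hence $\E|\bar M-\bar M'|^2=o(n)$.
\end{proof}

\begin{lemma}\label{lem:stein}
Let $x$ be independent of $(A,\cY)$, with i.i.d.\ regular or standard Gaussian entries. Conditionally on $(\cY,x)$, the vector $Ax+\sigma z$ can be coupled with $\cN(Mx,\Sigma+\sigma^2I)$ so that the overall mean squared distance is $o(n)$.
\end{lemma}
\begin{proof}
Let $y=\Delta x+\sqrt\varsigma\,z$. Hats denote conditional expectation given $(\cY,x,y)$, and $C$ is the corresponding covariance of $\Delta x$. By \eqref{eq:immse} we can choose $\varsigma\in[\sigma^2/2,\sigma^2]$ with $\E|C|^2\le Kn$. Since $(x,y)$ carries $O(n)$ nats about $A$, Lemma \ref{lem:stable} gives
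\begin{equation}\label{eq:small}
\E|\hat\Delta|^2=o(n),\qquad\E\big|\widehat{\Delta\Delta\T}-\Sigma\big|^2=o(n).
\end{equation}
A Lipschitz image of a Gaussian has a bounded Stein kernel $\tau$ \cite{NP}. That is, $\E[x_iF(x_i)]=\E[\tau(x_i)F'(x_i)]$, and $\E\tau(x_i)=1$. Put $\Lambda={\rm diag}(\tau(x_i))$ and $G=\Delta(\Lambda-I)\Delta\T$.

\emph{We claim that $\E|\hat G|^2=o(n)$.} Take $q$ copies $(x^r,y^r)$, independent given $(A,\cY)$, and let $t_i^r=\tau(x^r_i)-1$. With $\Delta_i$ the columns of $\Delta$,
\[
\E|\hat G|^2=\E\langle G,\hat G\rangle=\E\sum_i\Delta_i\T B_i\Delta_i,\qquad B_i=\frac1q\sum_{r\le q}t_i^r\,\hat G^r .
\]
We have $\|B_i\|\le K$. The $k\times q$ matrix $t$ has i.i.d.\ centered bounded entries, so for fixed $q$ and large $n$
\[
\E\sum_i|B_i|^2\le q^{-2}\,\E\Big[\|t\|^2\sum_r|\hat G^r|^2\Big]\le Kn^2/q .
\]
Let $\Pi_i$ be the spectral projection of $B_i$ on the eigenvalues of modulus above $\epsilon$. The expected total rank of the $\Pi_i$ is at most $Kn^2/(q\epsilon^2)$. Round $\Pi_i\Delta_i$ to a point $p_i$ of an $\epsilon$-net of a bounded ball in the range of $\Pi_i$. Then
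\[
\E|\hat G|^2\le K\epsilon n+K\,\E\sum_i\langle\Delta_i,p_i\rangle .
\]
The copies and the points $p_i$ together carry at most $Kqn+K_\epsilon n^2/q$ nats about $A$, given $\cY$. By Lemma \ref{lem:stable} and the Cauchy--Schwarz inequality, the last sum has mean at most $K_{\epsilon,\eta}\,q^{-1/4}n+o(n)$. Letting $n\to\infty$, $q\to\infty$ and $\epsilon\to0$ in this order proves the claim.

Now consider the score of $y$ relative to $\cN(0,\Sigma+\varsigma I)$, namely
\[
\zeta(x,y)=\varsigma^{-1}(\hat\Delta x-y)+(\Sigma+\varsigma I)^{-1}y .
\]
Integrating by parts in $y$ and $z$, and then in $x$, gives
\begin{align*}
\E\langle\zeta,(\Sigma+\varsigma I)\zeta\rangle&=\E\langle\Delta x,\zeta\rangle-\E\langle\Sigma,\nabla_y\zeta\rangle\\
&=\E\big\langle\hat G+\widehat{\Delta\Delta\T}-\Sigma,\nabla_y\zeta\big\rangle+\E\langle\hat\Delta\Lambda,\nabla_x\zeta\rangle .
\end{align*}
The matrix $\nabla_y\zeta-\varsigma^{-2}C$ has bounded operator norm. So the first term is $o(n)$, by the claim and \eqref{eq:small}. The second term equals
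\[
\varsigma^{-1}\E\langle\hat\Delta\Lambda,\hat\Delta\rangle+\varsigma^{-3/2}\,\E\big\langle\Lambda\hat\Delta\T(\Delta-\hat\Delta)x,\ \Delta\T z\big\rangle .
\]
It is also $o(n)$, because $\E|\hat\Delta\T(\Delta-\hat\Delta)x|^2=\E\langle\hat\Delta\hat\Delta\T,C\rangle\le K\,\E|\hat\Delta||C|=o(n)$.

Thus $\E|\zeta|^2=o(n)$. The Gaussian log-Sobolev and transport inequalities couple $y$ with $\cN(0,\Sigma+\varsigma I)$ at mean squared distance $o(n)$. Finally, add $Mx$ and a common independent Gaussian noise of variance $\sigma^2-\varsigma$.
\end{proof}

\subsection{Interpolation}

Adding a column to $\cY$ increases $\cF$ by $I(h;y\mid\cY,x^0)$. By Lemmas \ref{lem:stein} and \ref{lem:cont}, this is $J(P_V,\varphi)+o(n)$ for an original column, and $J(\cN(0,v),\lambda)+o(n)$ for a Gaussian one. By Lemma \ref{lem:robust} and both parts of Proposition \ref{prop:column},
\begin{equation}\label{eq:swap}
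J(P_V,\varphi)=\min_{\lambda,v}\big\{J(\cN(0,v),\lambda)+\text{price}(\lambda,v)\big\}+o(n).
\end{equation}
At a minimizer for $\cF_j$, replace an original column by the best Gaussian one in \eqref{eq:swap}. This gives $\cF_{j-1}\le\cF_j+o(n)$. At a minimizer for $\cF_{j-1}$, replace any Gaussian column by an original one. This gives $\cF_j\le\cF_{j-1}+o(n)$. Both errors are uniform in $j$, so $\cF_m=\cF_0+o(n^2)$. The perturbation $Y'$ and its penalty contribute $O(\eta n^2)$, and we remove them by letting $\eta\to0$.

It remains to see that all Gaussian columns may be given the same type. For $v_j>0$,
\[
\cF=I(A,x,h\,;\,y,x^0\mid W)-\sum_jI(x_j;x_j^0).
\]
The first term is submodular in the signal-to-noise ratios $\lambda_j$ and $(1-v_j)/v_j$. Indeed its derivative in one of them is an MMSE, which decreases with the others. The second term and the prices are sums of functions of a single ratio.

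Consider the $m$ cyclic shifts of a list of types, which all have the same value. Sort them coordinatewise, by repeatedly replacing two lists with their coordinatewise minimum and maximum. By submodularity the total value does not increase, and each resulting list has a single type. (This is Lorentz's rearrangement argument \cite{Lor}.) The case $v_j=0$ follows by continuity.

\subsection{The final part}\label{sec:final}

Take $\nu=0$, and use Lemma \ref{lem:cont} to remove the clipping and let $\sigma\to0$. We obtain
\[
I_n=\min_{\lambda\le\lambda_*,\ v}\big\{I_n(\lambda,v)+nm\,c_\out(\lambda)+mk\,c_V^\Gamma(v)\big\}+o(n^2).
\]
Here $I_n(\lambda,v)$ is the information given $V_0$ when $U$ has prior $P_U$, $V=\sqrt{1-v}\,V_0+\sqrt v\,V_1$, and the channel is Gaussian with parameter $\lambda$.

Fix $\lambda$ and $v>0$, and repeat this section for the transposed model. Now $A$ is the clipped Gaussian matrix $V/\sqrt k$, and $V_0$ corresponds to $W$ with $\nu=(1-v)/v$. The channel is kept fixed, so only part (ii) of Proposition \ref{prop:column} is used and (H3) is not needed. This gives
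\[
I_n(\lambda,v)=\min_u\{\cG_n(\lambda,u,v)+nk\,c_U^\Gamma(u)\}+o(n^2).
\]
By Lemma \ref{lem:cont}, $I_n(\lambda,v)/n^2$ and $\cG_n/n^2$ are equicontinuous, so this holds uniformly on $[0,\lambda_*]\times[0,1]$. Since $c_\out=0$ on $[\lambda_*,\infty)$, the restriction on $\lambda$ can be dropped. We have proved \eqref{eq:main} with the costs $c^\Gamma_U$ and $c^\Gamma_V$.

\emph{General priors.} Every centered law of variance $1$ is a limit of regular laws in quadratic Wasserstein distance. By Lemma \ref{lem:cont}, $I_n/n^2$ and $c^\Gamma$ are continuous for this distance, uniformly in $n$. The admissible values of $\Gamma$ do not depend on the priors, so the formula extends to all priors.

Next let $\Gamma\to\infty$, along a subsequence on which $\cG_n/n^2$ converges uniformly on $[0,\lambda_*]\times[0,1]^2$. We have $c^\Gamma\uparrow c$. On a compact set, the minima of an increasing sequence of continuous functions converge to the minimum of the limit. So $c^\Gamma$ can be replaced by $c$.

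\emph{General channels.} Take $\varphi_0$ integer-valued and replace it by an extra coordinate $L\varphi_0$ of $\varphi$. By Fano's inequality, this changes $I_n/(nm)$ and $\iota_\out$ by a quantity that vanishes uniformly as $L\to\infty$.

Then choose a Lipschitz $\tilde\varphi$ within $\epsilon$ of $\varphi$ in $L^2$ of the standard Gaussian measure on $\R^2$. The entry $S_{11}$ converges in law to $\cN(0,1)$, and its square is uniformly integrable. Our assumptions on $\varphi$ thus give $\limsup_n\E|(\varphi-\tilde\varphi)(S_{11},\xi_{11})|^2\le\epsilon^2$. By Lemma \ref{lem:cont}, passing to $\tilde\varphi$ changes $I_n/(nm)$ by $O(\epsilon)+o(1)$, and changes $\iota_\out$ and $c_\out$ by $O(\epsilon)$ uniformly. Theorem \ref{th:main} follows.\qed

\section{Proof of Theorem \ref{th:gauss}}

By Corollary \ref{cor:channel}, it suffices to show that $I^G_n(\lambda)/(nm)\to g(\lambda)$. This is the rotationally invariant case studied in \cite{GH,Tro,PM}. We include a short argument.

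Clip the singular values of $S$ at $K\sqrt n$, which changes the information by $o(n^2)$. Let $Y=\sqrt\lambda S+Z$, and let
\[
\mathcal L(y)=\log\E\exp\big(\sqrt\lambda\langle y,S\rangle-\lambda|S|^2/2\big)
\]
be its log-density with respect to the law of $Z$. Then $I_n^G(\lambda)=\lambda nm/2-\E\mathcal L(Y)+o(n^2)$. The function $\mathcal L$ is convex, $Kn$-Lipschitz and orthogonally invariant on both sides. It is therefore non-decreasing in each singular value.

Given $\epsilon>0$, let $\mathcal O$ be the set of $y$ for which the spectral measure of $yy\T/m$ lies in a small weak neighborhood of $\mu_\lambda$. On $\mathcal O$ we have $\mathcal L\ge\E\mathcal L(Y)-\epsilon n^2$. If moreover $\|y\|\le K\sqrt n$, we have $\mathcal L\le\E\mathcal L(Y)+\epsilon n^2$. This second set contains $Y$ with probability tending to one. Integrating $e^{\mathcal L}$ over the two sets gives
\[
\E\mathcal L(Y)=-\log\mathbb P(Z\in\mathcal O)+O(\epsilon n^2).
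\]
The spectral measure of $ZZ\T/m$ satisfies a large deviation principle at speed $nm$, with rate $\frac12(\int x\,d\mu-1)-\chi(\mu)+\chi(\mu_0)$ \cite{HP}. Since $\int x\,d\mu_\lambda=1+\lambda$, the result follows.\qed

\appendix
\section{The linear Gaussian channel}\label{app}

Consider the observation $N^{1/2}s+Z$, with signal-to-noise matrix $N\succeq0$ and posterior covariance $C$. If $N\preceq N'$, the observation at $N$ can be simulated from the observation at $N'$. We use the standard identities \cite{GSV,PP}
\begin{equation}\label{eq:immse}
\nabla_NI(s;N^{1/2}s+Z)=\tfrac12\E C,\qquad \frac{d}{d\theta}\E C=-\E C^2\quad\text{along }N+\theta I .
\end{equation}
We write $H$ for differential entropy. By de Bruijn's identity, $H(X+\sqrt r\,G)$ is concave in $r$ when $G$ is an independent Gaussian vector.

\begin{lemma}\label{lem:cont}
If $Z\sim\cN(0,I_d)$ is independent of $(X,X',W)$, then
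\[
|H(X+Z\mid W)-H(X'+Z\mid W)|\le\big(d\;\E|X-X'|^2\big)^{1/2}.
\]
\end{lemma}
\begin{proof}
Let $X_t=X+t(X'-X)$. The derivative of $H(X_t+Z\mid W)$ is $\E\langle\E[Z\mid X_t+Z,W],X'-X\rangle$. Apply the Cauchy--Schwarz inequality.
\end{proof}

Each mutual information to which we apply this lemma is a difference of such entropies.

\begin{lemma}\label{lem:unimodal}
For $\iota=\iota_P$ or $\iota=\iota_\out$, the function $\gamma\mapsto\iota(\gamma)-\frac12\log(1+r\gamma)$ is first non-decreasing and then non-increasing. In particular its maximizers on an interval form an interval.
\end{lemma}
\begin{proof}
For $r=0$ the function is non-decreasing, so let $r>0$. For a prior, put $\tau=\gamma$ and $a=1/r$. For a channel, put $\tau=1/\gamma$ and $a=r$. In the latter case, knowing $G_0$ amounts to a Gaussian observation of $X$ with signal-to-noise ratio $\tau-1/{\rm Var}(X)$.

Let $\mathsf m(\tau)$ be the MMSE of $X$ in the scalar problem. By \eqref{eq:immse}, in both cases the $\tau$-derivative of our function is $\frac12\big(\mathsf m(\tau)-\frac1{\tau+a}\big)$. Moreover $\mathsf m'\le-\mathsf m^2$, so $1/\mathsf m(\tau)-\tau$ is non-decreasing. The derivative therefore changes sign at most once, from positive to negative.
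\end{proof}

\end{document}
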